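# The sharp step-size threshold of primal-dual algorithms for nonconvex metal artifact removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proposed two primal-dual algorithms for a box-constrained CT model regularized by the difference of anisotropic and isotropic total variation. Their convergence theorems require a penalty $\eta>0$ that changes the model, a primal step that vanishes with $\eta$, and, for the faster algorithm, an assumption of boundedness. We remove all three requirements and determine the order of the admissible step sizes. Let $\sigma,\beta,\tau$ be the steps for the image and for the two total variation terms. Let $N$ be the number of pixels, $\alpha$ the weight of the concave term, $\mu\ge0$ the convexity modulus of the data term, and $\kappa=\min\{1,\beta\eta+\sigma\beta/N^2\}$. For every $\eta\ge0$, and under explicit conditions on the other steps, both algorithms converge from every starting point when $\alpha^2\sigma\tau$ is at most a small multiple of $\kappa(\kappa+\sigma\mu)$. Above a large multiple of the same quantity, both can have periodic orbits.

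## 1. Introduction

Metal implants corrupt the projections that pass through them and cause streaks in CT images. Wang, Chen, Liu, Li, Zhao, Li and Chang [1] treat this problem with a weighted least-squares term, a box constraint, and the anisotropic-minus-isotropic total variation (AITV) of Lou et al. [2]. They solve the model by two variants of the primal-dual hybrid gradient method (PDHG) [3], called Pre-PDHG and FS-PDHG. Their Theorems 4.1 and 4.2 concern a model with an added dual penalty of weight $\eta>0$, and need a primal step of size $O(\eta)$. The limit is identified as a critical point of the original model only for $\eta=0$, which these theorems exclude. For FS-PDHG they also assume that the iterates are bounded.

One line of related work relies on smoothness or smoothing of the composed convex term. Tapia-Riera, Castera and Papadakis [4] analyze PDHG for weakly convex, strongly concave problems. Zhang and Luo [5] add a proximal smoothing sequence and use a dual error bound for polyhedral constraints. A second line dualizes the concave term, following Banert and Boţ [6]. Boţ, Nenov and Tao [7] cover a class that contains the present model and prove convergence to *approximate* stationary points.

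The closest recent result is that of Lin, Yang, Chen and Ma [8]. Under a local subtransversality condition, they prove that there is a threshold above which fixed-penalty ADMM converges for nonsmooth prox-regular problems. AITV is not prox-regular, but the model takes their form once its concave term is dualized. We therefore do not claim novelty for the mere existence of a convergent fixed-parameter splitting. Our subject is how large the steps can be, as a function of the image size, the penalty and the data term. We know of no earlier answer to this question.

The contributions are as follows.

- We prove convergence of the whole sequence for both algorithms and every $\eta\ge0$, under an explicit condition that involves no error-bound constant (Theorem 3.1). For Pre-PDHG, the steps $\sigma,\beta$ may be anywhere in the range known for convex problems [9].
- We show that the bound on the remaining step $\tau$ has the optimal order simultaneously in $N$, $\eta$ and $\mu$ (Theorem 4.1). For the original model with $\sigma\beta$ fixed, the worst-case threshold for $\alpha^2\sigma\tau$ is $\Theta(N^{-4})$. It is $\Theta(N^{-2})$ when $\sigma\mu$ is a small positive constant.
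- We replace the boundedness assumption for FS-PDHG by a condition on each ray that cannot be weakened (Proposition 4.2). We also show that the parameter conditions in [1] need correction.

The main tool is a sensitivity estimate for separable convex functions on a graph, in the spirit of the proximity theorems in [10, 11]. It is global and does not use polyhedrality, which makes the threshold uniform in $\eta$ and in the box. Three further ingredients are borrowed: the use of a duality gap in the energy [5], the monotonicity argument for successive differences [12], and the passage from descent to finite length [13].

Section 2 recalls the model and the algorithms. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. The weighted AITV model

Images have $N=n^2$ pixels. Let $D$ be the forward-difference gradient with periodic boundary conditions, so that $\|D\|^2\le8$. Section 3 applies unchanged to Neumann conditions. The model of [1] is

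$$\min_{u\in U}\ G(u)+\|Du\|_1-\alpha\|Du\|_{2,1},\qquad G(u)=\frac1{2\lambda}\|W\odot(\mathcal Pu-Y)\|^2,\tag{2.1}$$

where $U=[0,c]^N$ and $\alpha,\lambda,c>0$. We allow any linear map $\mathcal P$ and any weights $W\ge0$, and call the rows of $\mathcal P$ *rays*. Put

$$w_i=W_i^2/\lambda,\qquad Bu=\sqrt w\odot\mathcal Pu,\qquad A=B^TB.$$

Let $\mu\ge0$ satisfy $A\ge\mu I$. The choice $\mu=0$ is always allowed.

Let $S=[-1,1]^{2N}$, and let $Q$ be the product of $N$ unit discs. For $\eta\ge0$ put $f_\eta^*=\mathbb I_S+\frac\eta2\|\cdot\|^2$. Its conjugate $f_\eta$ is a sum of finite convex functions of one coordinate each, and $f_0=\|\cdot\|_1$. The saddle function on $U\times Q\times S$ is

$$L(u,q,p)=G(u)+\langle Du,p+\alpha q\rangle-\tfrac\eta2\|p\|^2 .$$

Writing $\mathcal N$ for normal cones, we call $(u,q,p)$ *critical* if

$$-G'(u)-D^T(p+\alpha q)\in\mathcal N_U(u),\qquad -Du\in\mathcal N_Q(q),\qquad Du\in\partial f_\eta^*(p).\tag{2.2}$$

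For $\eta=0$, the last two inclusions say that $-q\in\partial\|\cdot\|_{2,1}(Du)$ and $p\in\partial\|\cdot\|_1(Du)$. Then $u$ is a critical point of (2.1) in the sense of [1, 7].

### 2.2. The two algorithms

With $\Pi$ denoting Euclidean projection, the subproblems of both schemes in [1] have the solutions

$$\begin{aligned}u^{k+1}&=\Pi_U\big(u^k-\sigma(g^k+D^T(p^k+\alpha q^k))\big),&\bar u^{k+1}&=2u^{k+1}-u^k,\\ q^{k+1}&=\Pi_Q(q^k-\tau\alpha D\bar u^{k+1}),& p^{k+1}&=\Pi_S\Big(\frac{p^k+\beta D\bar u^{k+1}}{1+\beta\eta}\Big).\end{aligned}\tag{2.3}$$

**Algorithm 1 (Pre-PDHG)** uses $g^k=G'(u^k)$. Its state is $Z^k=(u^k,q^k,p^k)$, and $\sigma$ is the $1/\gamma$ of [1].

**Algorithm 2 (FS-PDHG)** uses $g^k=-\mathcal P^T\Lambda^{k+1}$, where

$$\Lambda^{k+1}=\Lambda^k+\rho(v^k-\mathcal Pu^k),\qquad v_i^{k+1}=\frac{v_i^k-\sigma_2\Lambda_i^{k+1}+\sigma_2w_iY_i}{1+\sigma_2w_i}.\tag{2.4}$$

Its state is $Z^k=(u^k,q^k,p^k,v^k,\Lambda^k)$, and $\sigma$ is the $\sigma_1$ of [1].

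All step sizes are positive. Throughout, $t=\alpha^2\sigma\tau$.

## 3. Convergence analysis

### 3.1. Conditions on the parameters

The first condition concerns Algorithm 2 only.

**Condition A.** Every ray satisfies $w_i>0$ and $\rho\sigma_2<4+2\sigma_2w_i$.

Rays of weight zero can be deleted without changing (2.1), so the first requirement does not restrict the model. Define

$$\chi_i(\zeta)=(1+\sigma_2w_i)\zeta^2-(2+\sigma_2w_i-\rho\sigma_2)\zeta+1 .$$

We have $\chi_i(1)=\rho\sigma_2>0$ and $\chi_i(-1)=4+2\sigma_2w_i-\rho\sigma_2$, and the product of the roots is $1/(1+\sigma_2w_i)$. Hence Condition A holds exactly when all these roots lie in the open unit disc.

For Algorithm 1 put $\Gamma=0$. For Algorithm 2 fix any

$$\Gamma>\max_i\max_{|\zeta|=1}\frac{|1+(1+\sigma_2w_i)(\rho/w_i-1)\zeta|}{|\chi_i(\zeta)|}.\tag{3.1}$$

Set

$$\beta_\eta=\frac{2\beta}{2+\beta\eta},\qquad \delta=1-\sigma\Big(\frac{(1+\Gamma)^2}{2}\|A\|+8\beta_\eta\Big),\qquad\kappa=\min\Big\{1,\ \beta\eta+\frac{\sigma\beta}{N^2}\Big\}.$$

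**Condition B.** We have $\delta>0$, and at least one of the following holds:

- (a) $\alpha^2\sigma\tau\le10^{-7}\,\delta^2\,\kappa(\kappa+\sigma\mu)$;
- (b) $\beta\eta\ge2$ and $2\alpha^2\sigma\tau<\delta$.

For Algorithm 1 with $\eta=0$, the inequality $\delta>0$ is the convex condition $1/\sigma>\|A\|/2+8\beta$ of [9]. Alternative (a) admits any $\tau$ if $\sigma$ is decreased with $\sigma\beta$ fixed. Alternative (b) contains Condition 1 of [1], with $K=\sqrt8$, whenever $\beta\eta\ge2$. Indeed, that condition gives $\delta/\sigma>K\alpha>2\alpha^2\tau$.

### 3.2. Basic estimates

For each variable $x$, put $E_x^k=x^k-x^{k-1}$ and $F_x^k=E_x^{k+1}-E_x^k$. Let $\Delta_k=\|Z^k-Z^{k-1}\|$. Below, $C$ denotes constants independent of the iteration indices. The iteration map is Lipschitz, so $\Delta_{k+1}\le C\Delta_k$.

For real sequences, write $x_k\preceq y_k$ if

$$\sum_{k=j}^J(x_k-y_k)\le C(\Delta_j^2+\Delta_J^2)\qquad\text{for all }2\le j\le J .$$

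This relation is transitive and is preserved by sums and nonnegative multiples. If $z_k=O(\Delta_k^2)$, then $z_{k+1}\preceq z_k\preceq z_{k+1}$. We may therefore shift, and often omit, the indices of such terms. For example, $\|F_x\|^2\preceq4\|E_x\|^2$. We use the normalized quantities

$$\mathsf u_k=\frac{\|E_u^k\|^2}\sigma,\quad \mathsf f_k=\frac{\|F_u^k\|^2}\sigma,\quad \mathsf p_k=\frac{\|E_p^k\|^2}\beta,\quad \mathsf q_k=8\alpha^2\sigma\|E_q^k\|^2,\quad \Xi_k=\frac2\delta\sqrt{\mathsf q_k\mathsf u_{k+1}} .$$

In this subsection we assume $\delta>0$ and, for Algorithm 2, Condition A. The first lemma lets us treat the two algorithms together.

**Lemma 3.1.** *The sequence $Z^k$ is bounded, and $g^k=G'(u^k)+B^Te^k$, where*

$$\|e^{k-1}\|\le C\Delta_k,\qquad\|e^k\|^2\preceq\Gamma^2\|BE_u^k\|^2,\qquad\|e^{k+1}-e^k\|^2\preceq\Gamma^2\|BF_u^k\|^2 .$$

*For Algorithm 1, $e^k=0$. For Algorithm 2, also $\|E_v\|^2+\|E_\Lambda\|^2\preceq C\mathsf u$.*

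The proof is in Appendix A. Now define

$$b^k=g^k+\alpha D^Tq^k+\frac{E_u^{k+1}}\sigma,\qquad y^k=D\bar u^k-\frac{E_p^k}\beta,\qquad r^k=Du^{k+1}-y^k=DF_u^k+\frac{E_p^k}\beta .$$

The optimality conditions of (2.3) are

$$-b^k-D^Tp^k\in\mathcal N_U(u^{k+1}),\qquad y^k\in\partial f^*_\eta(p^k),\qquad-\alpha D\bar u^k-E_q^k/\tau\in\mathcal N_Q(q^k).\tag{3.2}$$

Moreover,

$$b^k-b^{k-1}=F_u^k/\sigma+AE_u^k+B^T(e^k-e^{k-1})+\alpha D^TE_q^k.\tag{3.3}$$

**Lemma 3.2.** *We have $\mathsf f\preceq\Xi$ and $\eta\|E_p\|^2+\|BE_u\|^2\preceq\Xi$.*

The proof is in Appendix B. This estimate loses control of $E_p$ as $\eta\to0$. The next two lemmas restore that control.

**Lemma 3.3.** *Let $J_r(x)=\langle b,x\rangle+f_\eta(Dx-r)$, with $b$ and $r$ arbitrary. If $u$ minimizes $J_r$ on $U$, then some minimizer $\hat u$ of $J_0$ on $U$ satisfies $\|\hat u-u\|_\infty\le\|r\|_1$. In particular, $\|\hat u-u\|\le\sqrt2N\|r\|$.*

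**Lemma 3.4.** *We have $\mathsf p\preceq\frac14\mathsf u+\kappa^{-1}(186\,\Xi+56\,\mathsf q)$.*

Both are proved in Appendix C. They give descent of $L_k=L(u^k,q^k,p^k)$ up to boundary terms.

**Lemma 3.5.** *Under Condition B there is $c_0>0$ such that $L_{k+1}-L_k\preceq-c_0\Delta_k^2$.*

The proof is in Appendix D.

### 3.3. Convergence of both algorithms

**Theorem 3.1.** *Let $\eta\ge0$. Assume Condition B and, for Algorithm 2, Condition A. From every starting point, $\sum_k\Delta_k<\infty$, and $Z^k$ converges to a point $Z^*$ whose components $(u^*,q^*,p^*)$ satisfy (2.2). Moreover, $\|Z^k-Z^*\|=O(k^{-\nu})$ for some $\nu>0$. If $\eta=0$, then $u^*$ is a critical point of the original model (2.1).*

*Proof.* By Lemma 3.5,

$$c_0\sum_{k=j}^J\Delta_k^2\le L_j-L_{J+1}+C(\Delta_j^2+\Delta_J^2).$$

The iterates are bounded, so $\sum\Delta_k^2<\infty$. It follows that $\limsup_J L_J\le L_j+C\Delta_j^2$ for every $j$. Hence $L_k$ has a limit $L_\infty$, and

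$$R_j:=\sum_{k\ge j}\Delta_k^2\le C\big(|L_j-L_\infty|+\Delta_j^2\big).\tag{3.4}$$

For each face $\mathcal F$ of $S$, let $\Phi_{\mathcal F}=L+\mathbb I_{U\times Q\times\mathcal F}$. Choose the face whose relative interior contains $p^k$. Then $-\mathcal N_S(p^k)\subset\mathcal N_{\mathcal F}(p^k)$, so (3.2) and Lemma 3.1 give

$$\operatorname{dist}\big(0,\partial\Phi_{\mathcal F}(u^k,q^k,p^k)\big)\le C\Delta_k .$$

We use the Łojasiewicz inequality [14, Theorem 3.1]: if a semialgebraic function $\Phi$ is continuous on its closed domain, then near each critical point $\bar x$ one has $|\Phi-\Phi(\bar x)|^\theta\le C\operatorname{dist}(0,\partial\Phi)$ for some $\theta<1$. Near a noncritical point the same inequality is immediate.

There are finitely many faces and their domains are compact. Thus a single $\theta\in(\frac12,1)$ satisfies $|L_k-L_\infty|^\theta\le C\Delta_k$ for all large $k$. By (3.4), $R_k^\theta\le C\Delta_k$. If some $R_k$ vanishes, the sequence is eventually constant. Otherwise

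$$\Delta_k=\frac{R_k-R_{k+1}}{\Delta_k}\le C\frac{R_k-R_{k+1}}{R_k^\theta}\le C\big(R_k^{1-\theta}-R_{k+1}^{1-\theta}\big).$$

So the sequence has finite length, and $\|Z^k-Z^*\|\le CR_k^{1-\theta}$.

The inequality $R_k^{2\theta}\le C(R_k-R_{k+1})$ implies that $R_{k+1}^{1-2\theta}-R_k^{1-2\theta}$ is bounded below by a positive constant. This gives the rate with $\nu=(1-\theta)/(2\theta-1)$. Finally $e^k\to0$, and passing to the limit in (3.2) gives (2.2). ∎

## 4. Sharpness of the conditions

### 4.1. The step size for the concave term

The restriction on $\tau$ comes from long, thin regions of constant intensity. Their slowest mode can interact with the update of $q$ and sustain an oscillation.

**Proposition 4.1.** *Let $n\ge10$, $\mu\ge0$ and $\sigma\beta\le1/32$, and let $\ell$ be an integer with $2\le\ell\le N/4$. Put*

$$\omega=4\sigma\beta\sin^2\frac\pi{2\ell},\qquad\kappa_\ell=\frac{(\beta\eta+2\omega)^2}\omega,\qquad a_0=4(\kappa_\ell+\sigma\mu).$$

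*Suppose that*

$$a_0\le\tfrac14,\qquad2a_0\eta\le\alpha\sigma,\qquad t\ge4\kappa_\ell a_0.\tag{4.1}$$

*Then there is an instance with $W\equiv1$, $\lambda=1$ and $\mu I<A<\frac5{6\sigma}I$ on which Algorithm 1 has a periodic orbit with $u^k$ nonconstant. The same is true of Algorithm 2 with $\rho=1$ and any sufficiently large $\sigma_2$.*

The proof is in Appendix E.

**Theorem 4.1.** *Let $n\ge10$, $0<\alpha\le1$, $0\le\eta\le\sigma$, $\sigma\beta\le1/32$, $\mu\ge0$ and $700\kappa+\sigma\mu\le\alpha/16$. For every $\tau$ with*

$$\alpha^2\sigma\tau\ge10^{7}\,\kappa(\kappa+\sigma\mu),$$

*there is an instance with $A\ge\mu I$ and $\delta\ge1/4$ on which Algorithm 1 has a periodic orbit with $u^k$ nonconstant. No cluster point of this orbit is a fixed point. The same is true of Algorithm 2 for suitable $\rho,\sigma_2$ satisfying Condition A.*

*Proof.* Put $\epsilon^2=\eta/\sigma+N^{-2}$, so that $\kappa=\sigma\beta\epsilon^2$. Take $\ell=\min\{\lfloor N/4\rfloor,\lceil2/\epsilon\rceil\}$. Then $\ell\ge2$ and $0.24/\epsilon\le\ell\le4/\epsilon$.

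Since $8/\ell^2\le4\sin^2(\pi/2\ell)\le\pi^2/\ell^2$, we get $\kappa/2\le\omega\le172\kappa$. As $\beta\eta\le\kappa$,

$$\kappa_\ell=(\beta\eta)^2/\omega+4\beta\eta+4\omega\le700\kappa .$$

Thus $a_0\le\alpha/4$ and $4\kappa_\ell a_0\le16\cdot700^2\kappa(\kappa+\sigma\mu)\le t$. So (4.1) holds and Proposition 4.1 applies.

For Algorithm 2 with $\rho=w_i=1$ and $\sigma_2>2$, Condition A holds and the maximum in (3.1) is at most $1/(\sigma_2-2)$. Hence $\Gamma$ can be made arbitrarily small. In both cases $\delta\ge\frac34-\frac5{12}(1+\Gamma)^2\ge\frac14$. ∎

**Remark.** Condition 1 of [1] places no restriction on $\beta$, but one is needed. Fix $\alpha,\eta>0$, $\tau<2/(\sqrt8\alpha)$, and $\sigma$ with $1/(6\sigma)>16/\eta+\sqrt8\alpha$. With $\ell=2$ and $\mu=0$, (4.1) holds for all small $\beta$. The resulting instance satisfies Condition 1 and has a periodic orbit. This contradicts the descent inequality of [1, Lemma 4.2], whose proof does not use the initialization. The gap is in the second inequality of [1, (B.3)], which discards the term $-\langle E_p^k,E_p^{k+1}\rangle/\beta$.

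### 4.2. The condition on the rays

**Proposition 4.2.** *Let $\sigma,\beta,\tau,\eta$ be arbitrary.*

1. *If Condition A fails for a ray that misses the image, that is, a zero row of $\mathcal P$, then Algorithm 2 diverges from some starting point.*
2. *If $\rho\sigma_2>4+2\sigma_2w_i$ for some $i$, then for every $\mathcal P$ the sequence $v^k$ is unbounded on a nonempty open set of starting points.*

*Proof.* By (2.4), $(v_i,\Lambda_i)$ follows a linear recursion with bounded input, whose characteristic polynomial is proportional to $\chi_i$.

In case 1 the input is constant, and $\chi_i$ has a root $\zeta\ne1$ with $|\zeta|\ge1$. The corresponding mode does not converge.

In case 2 there is a root below $-1$. Its mode grows geometrically once its initial value is large compared with the bound on the input. By (2.4), boundedness of $v^k$ would imply that of $\Lambda^k$, so $v^k$ is unbounded. ∎

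Condition 2 of [1] requires $\rho\sigma_2>8+8\sigma_2^2\max_iw_i^2$, which places every ray in case 2. The boundedness assumption there cannot be proved for general starting points without changing that condition.

## 5. Conclusions

Both algorithms converge on the unpenalized AITV model with constant steps and without a boundedness assumption. In the parameter range of Theorem 4.1, the worst-case threshold for $\alpha^2\sigma\tau$ is $\kappa(\kappa+\sigma\mu)$ up to absolute constants, which we have not optimized. For large images this threshold is small. The operators in our examples are constructed for the purpose, so the lower bound leaves open whether larger steps are safe for a particular Radon transform.

## Appendix A. Proof of Lemma 3.1

Only Algorithm 2 needs an argument. Fix a ray and omit its index. Put $a=\sigma_2w$, $x^k=\mathcal PE_u^k$ and $d^k=v^k-\mathcal Pu^k$. Define $\varepsilon^k$ by

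$$-\Lambda^{k+1}=w(\mathcal Pu^k-Y+\varepsilon^k),$$

and let $e^k=\sqrt w\,\varepsilon^k$. Then $g^k=G'(u^k)+B^Te^k$, and (2.4) becomes

$$(1+a)(d^k+x^k)=d^{k-1}+a\varepsilon^{k-1},\qquad\varepsilon^k=\varepsilon^{k-1}-\frac\rho w d^k-x^k.\tag{A.1}$$

This system has characteristic polynomial proportional to $\chi$, so it is stable. Its input is bounded, and hence so is $Z^k$. Its transfer function from $x$ to $\varepsilon$ is

$$\zeta\,\frac{1+(1+a)(\rho/w-1)\zeta}{\chi(\zeta)} .$$

We also have

$$E_\Lambda^{k+1}=\rho d^k,\qquad E_v^{k+1}=\frac a{1+a}(\varepsilon^k-d^k).\tag{A.2}$$

Therefore $(d^{k-1},\varepsilon^{k-1})=O(\Delta_k)$.

On an interval $[j,J]$, split $\varepsilon$ into the response to the state at time $j-1$ and the response to $x^j,\dots,x^J$. The first has $\ell^2$ norm $O(\Delta_j)$. By Parseval's identity, the second has norm at most the maximum in (3.1) times the norm of the input. Since (3.1) is strict,

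$$\sum_{k=j}^J|\varepsilon^k|^2\le\Gamma^2\sum_{k=j}^J|x^k|^2+C\Delta_j^2 .$$

Multiplying by $w$ and summing over the rays gives the estimate for $e^k$. Successive differences also satisfy (A.1), which gives the estimate for $e^{k+1}-e^k$. The same argument for $d^k$, together with (A.2), gives the last assertion. ∎

## Appendix B. Proof of Lemma 3.2

Monotonicity of $\mathcal N_U$ and strong monotonicity of $\partial f_\eta^*$ in (3.2) give

$$\langle b^k-b^{k-1}+D^TE_p^k,E_u^{k+1}\rangle\le0,\qquad \eta\|E_p^{k+1}\|^2\le\langle D(E_u^{k+1}+F_u^k)-F_p^k/\beta,\,E_p^{k+1}\rangle .$$

Add these inequalities and insert (3.3). The terms coupling $u$ and $p$ sum to

$$\langle E_p^k,DE_u^k\rangle-\langle E_p^{k+1},DE_u^{k+1}\rangle-\langle F_p^k,DF_u^k\rangle .$$

Use the identities

$$2\langle F^k,E^{k+1}\rangle=\|E^{k+1}\|^2-\|E^k\|^2+\|F^k\|^2,\qquad 2\langle BE_u^k,BE_u^{k+1}\rangle=\|BE_u^k\|^2+\|BE_u^{k+1}\|^2-\|BF_u^k\|^2 .$$

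Discarding telescoping terms, we obtain

$$\tfrac12\mathsf f+\mathcal A+\mathcal B\preceq\tfrac\delta2\,\Xi,\tag{B.1}$$

where

$$\mathcal A=\frac{\|F_p\|^2}{2\beta}+\eta\|E_p\|^2-\langle F_p^k,DF_u^k\rangle,\qquad \mathcal B=\|BE_u\|^2-\tfrac12\|BF_u\|^2+\langle e^k-e^{k-1},BE_u^{k+1}\rangle .$$

Since $\|F_p\|^2\preceq4\|E_p\|^2$ and $1/\beta_\eta=1/\beta+\eta/2$, Young's inequality gives

$$\mathcal A\succeq-4\beta_\eta\|F_u\|^2,\qquad \mathcal A\succeq\tfrac\eta2\|E_p\|^2-8\beta_\eta\|F_u\|^2.\tag{B.2}$$

By Lemma 3.1, for each $s>0$,

$$\mathcal B\succeq(1-s)\|BE_u\|^2-\Big(\frac12+\frac{\Gamma^2}{4s}\Big)\|BF_u\|^2 .$$

First take $s=\Gamma/(1+\Gamma)$ and use $\|BF_u\|^2\preceq4\|BE_u\|^2$. Then take $s=1/2$. These choices give

$$\mathcal B\succeq-\frac{(1+\Gamma)^2}4\|BF_u\|^2,\qquad\mathcal B\succeq\frac12\|BE_u\|^2-\frac{(1+\Gamma)^2}2\|BF_u\|^2.\tag{B.3}$$

For $\Gamma=0$, both bounds hold directly because $e^k=0$.

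The first bounds in (B.2) and (B.3) turn (B.1) into $\frac\delta2\mathsf f\preceq\frac\delta2\Xi$. The second bounds then give

$$\eta\|E_p\|^2+\|BE_u\|^2\preceq\delta\,\Xi+(1-2\delta)\mathsf f\le\delta\,\Xi+(1-\delta)\mathsf f\preceq\Xi.\qquad∎$$

## Appendix C. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Let $\hat u$ be the minimizer of $J_0$ nearest to $u$, and put $h=\hat u-u$. Suppose that $\max h>\|r\|_1$.

For each grid edge $e=\{i,j\}$ with $|h_i-h_j|\le|r_e|$, consider the closed interval between $h_i$ and $h_j$. These intervals have total length at most $\|r\|_1$, so some $s\in(0,\max h)$ lies in none of them. Let $z$ be the indicator vector of $\{h>s\}$.

If $(Dz)_e\ne0$, then $|(Dh)_e|>|r_e|$. Hence $(D\hat u)_e-(Du-r)_e$ is nonzero and has the sign of $(Dz)_e$. Moving two points toward each other by equal small amounts does not increase the sum of the values of a convex function at them. Applying this edge by edge gives, for small $\epsilon>0$,

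$$J_0(\hat u-\epsilon z)+J_r(u+\epsilon z)\le J_0(\hat u)+J_r(u).$$

Both new points lie coordinatewise between $u$ and $\hat u$, and so belong to $U$. Thus $\hat u-\epsilon z$ minimizes $J_0$ and is nearer to $u$, a contradiction. The bound on $\min h$ is symmetric. The Euclidean estimate follows because there are $N$ pixels and at most $2N$ edges. ∎

*Proof of Lemma 3.4.* If $\eta>\sigma/N^2$, then $\kappa\le2\beta\eta$, and Lemma 3.2 gives $\mathsf p\preceq2\Xi/\kappa$.

Suppose instead that $\eta\le\sigma/N^2$. From $\delta>0$ we get $16\sigma\beta<2+\beta\eta\le2+\sigma\beta$, so $\sigma\beta<1/4$. Thus $H=N^2/(\sigma\beta)$ satisfies $4\le H\le2/\kappa$. Define

$$\psi(p;b)=\min_{x\in U}\langle b+D^Tp,x\rangle-f_\eta^*(p),\qquad\Theta(b)=\max_p\psi(p;b)=\min_{x\in U}\{\langle b,x\rangle+f_\eta(Dx)\}.$$

The last equality is the minimax theorem. Let $\phi_k=\Theta(b^k)-\psi(p^k;b^k)\ge0$.

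*Step 1: $\phi_k=O(\Delta_k^2)$.* Let $U_k$ be the face of $U$ on which $\langle b^k+D^Tp^k,\cdot\rangle$ is minimal, and put $\mathcal R_k=DU_k-\partial f^*_\eta(p^k)$. By (3.2), $u^{k+1}\in U_k$ and $r^k\in\mathcal R_k$. Every $r\in\mathcal R_k$ satisfies

$$\psi(p;b^k)-\psi(p^k;b^k)\le\langle r,p-p^k\rangle-\tfrac\eta2\|p-p^k\|^2 .$$

For $\eta>0$ this gives $\phi_k\le\|r^k\|^2/(2\eta)$.

For $\eta=0$, the sets $\mathcal R_k$ belong to a finite family of closed polyhedra. Those that do not contain $0$ lie at distance at least some $r_0>0$ from it. So either $0\in\mathcal R_k$ and $\phi_k=0$, or

$$\phi_k\le\operatorname{diam}(S)\|r^k\|\le\operatorname{diam}(S)\|r^k\|^2/r_0 .$$

Since $r^k=O(\Delta_k)$, the claim follows. The constants in this step enter only the boundary terms.

*Step 2: the change in $\phi_k$.* Write $\dot b=b^{k+1}-b^k$. By (3.2), $u^{k+1}$ minimizes $\langle b^k,x\rangle+f_\eta(Dx-r^k)$ on $U$. Testing $\Theta(b^{k+1})$ at the point $\hat u$ supplied by Lemma 3.3 gives

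$$\Theta(b^{k+1})-\Theta(b^k)\le\langle\dot b,u^{k+1}\rangle+\sqrt2N\|\dot b\|\,\|r^k\| .$$

Testing $\psi(p^k;b^k)$ at $u^{k+2}$, and using $y^{k+1}\in\partial f_\eta^*(p^{k+1})$, gives

$$\psi(p^{k+1};b^{k+1})-\psi(p^k;b^k)\ge\langle\dot b,u^{k+2}\rangle+\langle r^{k+1},E_p^{k+1}\rangle .$$

Subtract, put $\mathsf b_k=\sigma\|\dot b\|^2$, and use $\sigma\beta<1/4$:

$$\mathsf p_{k+1}\le\phi_k-\phi_{k+1}+\sqrt{2\mathsf f_{k+1}\mathsf p_{k+1}}+\sqrt{2H\mathsf b_k\mathsf p_k}+2\sqrt{H\mathsf b_k\mathsf f_k}+\sqrt{\mathsf b_k\mathsf u_{k+2}} .$$

The four square-root terms are at most $\frac14\mathsf p+2\mathsf f$, $\frac14\mathsf p+2H\mathsf b$, $H\mathsf b+\mathsf f$ and $\frac18\mathsf u+\frac H2\mathsf b$, respectively. By Step 1,

$$\mathsf p\preceq\tfrac14\mathsf u+6\mathsf f+7H\mathsf b .$$

*Step 3: the bound on $\mathsf b$.* The inequality $\delta>0$ implies $\sigma\|A\|\le2$ and $\sigma\|A\|\Gamma\le1/2$. By (3.3) and Lemmas 3.1 and 3.2,

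$$\mathsf b\preceq4\big(\mathsf f+2\|BE_u\|^2+\tfrac14\mathsf f+\mathsf q\big)\preceq13\,\Xi+4\mathsf q .$$

Hence $\mathsf p\preceq\frac14\mathsf u+H(93\,\Xi+28\,\mathsf q)$, and $H\le2/\kappa$ completes the proof. ∎

## Appendix D. Proof of Lemma 3.5

Change $u$, $q$ and $p$ in this order, and use (3.2) at each stage. For $p$, use the subgradient $y^k$ at the old point. This gives

$$\begin{aligned}L_{k+1}-L_k\le{}&-\mathsf u_{k+1}-\frac{\mathsf q_{k+1}}{8t}+\sqrt{\mathsf u_{k+1}\mathsf q_{k+1}}+T_1+T_2,\\ T_1={}&\tfrac12\|BE_u^{k+1}\|^2-\langle e^k,BE_u^{k+1}\rangle,\qquad T_2=\langle r^k,E_p^{k+1}\rangle-\tfrac\eta2\|E_p^{k+1}\|^2 .\end{aligned}$$

Lemmas 3.1 and 3.4 imply $\Delta_k^2\preceq C(\mathsf u+\mathsf q)$. It therefore suffices to obtain negative multiples of $\mathsf u$ and $\mathsf q$.

*Alternative (a).* Since $\sigma\|A\|\Gamma^2\le2$ and $8\sigma\beta_\eta\le1$,

$$T_1\le\tfrac1{16}\|e^k\|^2+\tfrac92\|BE_u^{k+1}\|^2\preceq\tfrac18\mathsf u+\tfrac92\Xi,$$

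$$T_2\preceq4\beta_\eta\|F_u\|^2+\Big(\frac1{2\beta_\eta}-\frac\eta2\Big)\|E_p\|^2+\mathsf p\preceq\tfrac12\Xi+\tfrac32\mathsf p .$$

Use $\sqrt{\mathsf u\mathsf q}\le\frac18\mathsf u+2\mathsf q$ and Lemma 3.4. Then add the relation $0\preceq(\Xi-\sigma\mu\mathsf u)/\kappa$, which follows from Lemma 3.2. With $\kappa'=\kappa+\sigma\mu\le3$, we obtain

$$L_{k+1}-L_k\preceq-\frac{3\kappa'}{8\kappa}\mathsf u+\frac{285}\kappa\Xi+\Big(\frac{86}\kappa-\frac1{8t}\Big)\mathsf q .$$

Young's inequality gives

$$\frac{285}\kappa\Xi\preceq\frac{\kappa'}{4\kappa}\mathsf u+\frac{570^2}{\delta^2\kappa\kappa'}\mathsf q .$$

Since $570^2+3\cdot86<10^7/8$, both remaining coefficients are negative.

*Alternative (b).* Lemma 3.1 gives $T_1\preceq(\frac12+\Gamma)\|BE_u\|^2$. Summation by parts and $\beta\eta\ge2$ give

$$\begin{aligned}T_2&\preceq-\langle DE_u^k,F_p^k\rangle-\frac{\|F_p\|^2}{2\beta}-\Big(\frac\eta2-\frac1\beta\Big)\|E_p\|^2\\&\preceq-\langle DE_u^k,F_p^k\rangle-\frac{\|F_p^k\|^2}{4\beta_\eta}\le8\beta_\eta\|E_u^k\|^2 .\end{aligned}$$

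Thus $L_{k+1}-L_k\preceq-\delta\mathsf u+\sqrt{\mathsf u\mathsf q}-\mathsf q/(8t)$. This form in $(\sqrt{\mathsf u},\sqrt{\mathsf q})$ is negative definite because $2t<\delta$. ∎

## Appendix E. Proof of Proposition 4.1

We construct a fixed point whose linearization has a root of unity as an eigenvalue. Periodic orbits then follow from the classical two-parameter resonance argument (see [15]), which we give in full. Put

$$\bar\eta=\beta\eta,\qquad r=\frac{\alpha\sigma}{a_0},\qquad h=\tau\alpha r=\frac t{a_0}.$$

By (4.1), $r/\sqrt2>\eta$ and $h\ge4\kappa_\ell$.

**Step 1: the instance.** Index the pixels by (row, column) in $\mathbb Z_n^2$. The forward neighbours of a pixel lie to its right and below it.

Starting at $(0,0)$, take $n-2$ steps right and two steps down, and repeat. Within rows $0,\dots,n-5$ this walk visits at least $(n-1)(n-4)/2\ge N/4$ pixels. Let $\mathcal C$ be the path formed by the first $\ell$ of them. Only consecutive pixels of $\mathcal C$ are adjacent, and each has a forward neighbour outside $\mathcal C$. Thus the set $\mathcal I=\{i:(D\mathbf 1_{\mathcal C})_i\ne0\}$ contains $\mathcal C$.

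Let $i_0=(n-3,0)$, with forward neighbours $i_1$ and $i_2$. For small $\varrho>0$, set $c=2/\varrho$ and

$$u^*=\varrho^{-1}\mathbf 1_{\mathcal C}+\frac r{\sqrt2}(\mathbf 1_{i_1}+\mathbf 1_{i_2}),\qquad p^*=\operatorname{sign}(Du^*),\qquad q_i^*=-\frac{(Du^*)_i}{|(Du^*)_i|}.$$

Here $\operatorname{sign}0=0$, and $q_i^*=0$ where $(Du^*)_i=0$.

Let $\psi_0=(\mathbf 1_{i_1}-\mathbf 1_{i_2})/\sqrt2$. Let $\psi_1$ be a unit eigenvector of the Laplacian of the path $\mathcal C$ for the eigenvalue $\nu_1=4\sin^2(\pi/2\ell)$, extended by zero. For parameters $a,b$ to be chosen, let

$$\sigma A=\begin{pmatrix}a&b\\b&1/2\end{pmatrix}\ \text{ in the basis }(\psi_0,\psi_1),\qquad\sigma A=\tfrac12I\ \text{ on the orthogonal complement.}$$

Step 4 will ensure that $A>0$. Take $\mathcal P=A^{1/2}$, and choose $Y$ so that

$$G'(u^*)+D^T(p^*+\alpha q^*)=\mathbf 1_{\{u^*=0\}} .$$

Then $Z^*=(u^*,q^*,p^*)$ is a fixed point of Algorithm 1.

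**Step 2: a smooth restriction.** Consider the affine space of states that differ from $Z^*$ only in $u$ on $\mathcal C\cup\{i_1,i_2\}$, in $p$ on the edges of $\mathcal C$, and in $q$ on $\mathcal I\cup\{i_0\}$. In a neighbourhood of $Z^*$ whose size is independent of small $\varrho$, the iteration preserves this space:

- The other pixels are projected back to zero.
- Each other edge has either zero difference and $p_e=0$, or a difference of modulus greater than $\eta$ that keeps $p_e=p_e^*$.
- At each other pixel, $(D\bar u)_i$ is a positive multiple of $(Du^*)_i$, so $q_i=q_i^*$ is preserved.

The free components of $u$ and $p$ are not clipped. The free components of $q$ are normalized to unit length. For $i\in\mathcal I$, the vector being normalized is a positive multiple of

$$-\tau\alpha(D\mathbf 1_{\mathcal C})_i+\varrho\big(q_i-\tau\alpha(D(\bar u-u^*))_i\big).$$

In the coordinates $z=Z-Z^*$, the iteration is therefore a map $T(z;a,b,\varrho)$ that extends smoothly across $\varrho=0$, with $T(0;a,b,\varrho)=0$.

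**Step 3: the linearization.** Let $J=\partial_zT(0;a,b,0)$. Its rows for $q_i$, $i\in\mathcal I$, and for the radial component of $q_{i_0}$ vanish. The rest splits into blocks.

The directions $\mathbf 1_{\mathcal C}$ and $\mathbf 1_{i_1}+\mathbf 1_{i_2}$ have eigenvalue $1/2$. For $2\le j<\ell$, put $\omega_j=4\sigma\beta\sin^2(j\pi/2\ell)$. The $j$th path mode and its edge mode give the eigenvalues $1/2$ and $(1-2\omega_j)/(1+\bar\eta)$. All these eigenvalues lie in the open unit disc.

The remaining block involves the coefficients $x,y$ of $\psi_0,\psi_1$, the edge mode $\tilde p$ of $\psi_1$, and the tangential component $\tilde q$ of $q_{i_0}$:

$$\begin{aligned}x^+&=(1-a)x-by-\sigma\alpha\tilde q,&(1+h)\tilde q^+&=\tilde q-\tau\alpha(2x^+-x),\\y^+&=\tfrac12y-bx-\sigma\sqrt{\nu_1}\,\tilde p,&(1+\bar\eta)\tilde p^+&=\tilde p+\beta\sqrt{\nu_1}(2y^+-y).\end{aligned}$$

Its eigenvalues are $1+s$, where $s$ runs over the roots of

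$$\begin{aligned}\mathcal Q(s)={}&\big[(s+a)(h+(1+h)s)-t(1+2s)\big](s+\tfrac12)\big(\bar\eta+2\omega+(1+\bar\eta)s\big)\\&-b^2\big(h+(1+h)s\big)\big(\bar\eta+(1+\bar\eta)s\big).\end{aligned}$$

Near $s=0$, $\mathcal Q(s)$ equals $a+X(s)-b^2V(s)$ times a nonvanishing factor independent of $a,b$. Here

$$X(s)=s-a_0\frac{1+2s}{1+\gamma_1s},\qquad V(s)=\frac2{1+2s}\Big(1-\frac\vartheta{1+\gamma_2s}\Big),$$

$$\gamma_1=1+\frac1h,\qquad\gamma_2=\frac{1+\bar\eta}{\bar\eta+2\omega},\qquad\vartheta=\frac{2\omega}{\bar\eta+2\omega}.$$

**Step 4: the choice of $a$ and $b$.** The Taylor coefficients of $X$ and $V$ at zero satisfy

$$X_0=-a_0,\qquad X_1=1-a_0+a_0/h>0,\qquad X_2=-\gamma_1(X_1-1)>-\gamma_1X_1,$$

$$V_0=2(1-\vartheta)\in[0,2),\qquad V_1=2\vartheta\gamma_2-2V_0\ge\frac4{\kappa_\ell}-4\ge\frac3{\kappa_\ell},\qquad V_2=-2\vartheta\gamma_2^2-2V_1<-\gamma_2V_1 .$$

Define $b_*=\sqrt{X_1/V_1}$ and $a_*=a_0+b_*^2V_0$. Since $a_0,h\ge4\kappa_\ell$,

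$$0<b_*^2<\frac{\kappa_\ell}3\Big(1+\frac{a_0}h\Big)\le\frac{a_0}6,\qquad a_0\le a_*<\frac43a_0\le\frac13 .$$

Also $(a_*-\sigma\mu)(\frac12-\sigma\mu)\ge\frac34a_0\cdot\frac7{16}>b_*^2$. Together with the trace bound $a_*+\frac12<\frac56$, this shows that $\mu I<A<\frac5{6\sigma}I$ for all $(a,b)$ near $(a_*,b_*)$.

We have $\gamma_2\ge2/\kappa_\ell>\gamma_1$, so $X_2-b_*^2V_2>0$. Thus at $(a_*,b_*)$ the root $s=0$ has multiplicity exactly two. The other two eigenvalues have product

$$\frac{\mathcal Q(-1)}{(1+h)(1+\bar\eta)}=\frac{(1-a_*+t)(\frac12-\omega)-b_*^2}{(1+h)(1+\bar\eta)} .$$

Its modulus is less than one because $t\le h$. So these eigenvalues are not a conjugate pair on the unit circle. Neither equals $-1$, because

$$\mathcal Q(-2)=\tfrac32\big[(2-a_*)(2+h)+3t\big](2+\bar\eta-2\omega)-b_*^2(2+h)(2+\bar\eta)>0 .$$

Hence both lie off the unit circle.

Now let $\zeta=e^{2\pi i/m}$ and $s=\zeta-1$, and set

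$$b_m^2=\frac{\operatorname{Im}X(s)}{\operatorname{Im}V(s)},\qquad a_m=b_m^2\operatorname{Re}V(s)-\operatorname{Re}X(s).$$

Taking $b_m>0$, we have $(a_m,b_m)\to(a_*,b_*)$ as $m\to\infty$. Fix a large $m\ge3$. At $(a_m,b_m)$, the only eigenvalues of $J$ on the unit circle are $\zeta$ and $\bar\zeta$, and both are simple.

The derivatives of $a+X(s)-b^2V(s)$ in $a$ and $b$ are $1$ and $-2b_mV(s)$. They are linearly independent over $\mathbb R$. Therefore the derivative of the eigenvalue $\zeta$ with respect to $(a,b)$ maps onto $\mathbb C$.

**Step 5: the periodic orbit.** Let $\xi$ and $\xi_*$ be right and left eigenvectors for $\zeta$, with $\xi_*^T\xi=1$. For real $m$-periodic sequences $z$, consider

$$\mathcal H(z,a,b;\epsilon,\varrho)=\big(z^{k+1}-\epsilon^{-1}T(\epsilon z^k;a,b,\varrho)\big)_{k\in\mathbb Z_m}.$$

This map extends smoothly to $\epsilon=0$. It vanishes at $z^k=\operatorname{Re}(\zeta^k\xi)$, $(a,b)=(a_m,b_m)$, $\epsilon=\varrho=0$.

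At that point, the discrete Fourier transform shows that the range of $\partial_z\mathcal H$ is the kernel of the map

$$y\mapsto\sum_k\zeta^{-k}\xi_*^Ty^k\in\mathbb C .$$

This map sends $\partial_{(a,b)}\mathcal H$ to $-\frac m2\xi_*^T(\partial_{(a,b)}J)\xi$. That is $-m/2$ times the derivative of the eigenvalue, and so it is onto $\mathbb C$. Thus $\partial_{(z,a,b)}\mathcal H$ is surjective.

By the implicit function theorem, for all small $\epsilon,\varrho>0$ there are $(a,b)$ near $(a_m,b_m)$ and an $m$-periodic orbit

$$Z^k=Z^*+\epsilon\big(\operatorname{Re}(\zeta^k\xi)+o(1)\big),$$

where $o(1)$ tends to zero with $(\epsilon,\varrho)$. The $u$-component of $\xi$ is nonzero, since $x=y=0$ in Step 3 forces $\tilde p=\tilde q=0$. Hence $u^k$ is nonconstant.

**Step 6: Algorithm 2.** Replace $(v,\Lambda)$ by the coordinates $(d,\varepsilon)$ of Appendix A. For $\rho=w_i=1$ and $\varsigma=1/(1+\sigma_2)$, system (A.1) reads

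$$\varepsilon^{k+1}=\varsigma(\varepsilon^k-d^k),\qquad d^{k+1}=\varepsilon^k-\varepsilon^{k+1}-\mathcal PE_u^{k+1},$$

and $g^k=G'(u^k)+\mathcal P^T\varepsilon^k$. The enlarged iteration map is smooth across $\varsigma=0$. There, the rows of its Jacobian for $\varepsilon$ and the columns for $d$ vanish, so the new coordinates add only zero eigenvalues. Step 5 now applies with $\varsigma$ as one more small parameter. ∎

## References

[1] L. Wang, Z. Chen, Z. Liu, Y. Li, Y. Zhao, H. Li and H. Chang, Nonconvex weighted variational metal artifacts removal via convergent primal-dual algorithms, arXiv:2402.01175.

[2] Y. Lou, T. Zeng, S. Osher and J. Xin, A weighted difference of anisotropic and isotropic total variation model for image processing, *SIAM J. Imaging Sci.* 8 (2015).

[3] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

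[4] G. Tapia-Riera, C. Castera and N. Papadakis, On the Chambolle–Pock method for weakly convex-strongly concave problems, arXiv:2612.33527.

[5] J. Zhang and Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, arXiv:2006.16440; see also arXiv:1812.10229.

[6] S. Banert and R. I. Boţ, A general double-proximal gradient algorithm for d.c. programming, *Math. Program.* 178 (2019).

[7] R. I. Boţ, R. Nenov and M. Tao, A full splitting algorithm for structured difference-of-convex programs, arXiv:2505.02588.

[8] H. Lin, J. Yang, S. Chen and S. Ma, Fixed-parameter ADMM for nonconvex nonsmooth optimization, arXiv:2612.33172.

[9] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).

[10] F. Granot and A. F. Veinott, Jr., Substitutes, complements and ripples in network flows, *Math. Oper. Res.* 10 (1985).

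[11] D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990).

[12] B. He and X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.* 130 (2015).

[13] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).

[14] J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17 (2007).

[15] G. Iooss, *Bifurcation of Maps and Applications*, North-Holland, 1979.
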